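\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Attention-Only Transformers Denoise at Constant Noise Level,\\ with or without Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace self-attention has been proposed as a denoiser for $N$ tokens lying near a union of $p$-dimensional subspaces. The existing guarantee, due to Wang et al.\ (2025), states that each layer multiplies the signal-to-noise ratio (SNR) by a fixed factor. It requires noise level $O(\sqrt{\log N/p})$, orthogonal subspaces, and hard-thresholded attention weights. We relax each requirement by adding two scalars to the layer: a temperature and a normalizing constant. With thresholding, the exact linear rate holds at all depths and for non-orthogonal, even intersecting, subspaces. For orthogonal subspaces it holds up to noise level $1-O(\sqrt{\log N/p})$, and no method that denoises every token can improve the order of this gap. With the ordinary softmax, we prove a linear rate at every fixed noise level below one, for $p\gtrsim\log N$, until the SNR reaches $N^{1/2-\eps}$. The exponent $1/2$ cannot be increased in general. Finally, for $p\gg\log N$ we determine the sharp depth up to which the original layer keeps its exact rate. This depth is finite, so the earlier theorem needs a restriction that is missing from its statement.
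\end{abstract}

\section{Introduction}

One way to explain a deep network is to identify an iterative algorithm that its layers carry out. For transformers, Yu et al.\ \cite{yu} derived multi-head subspace self-attention (MSSA) from a compression objective. Wang et al.\ \cite{wang} then stacked MSSA layers with skip connections and interpreted the result as a denoiser for a mixture of low-rank Gaussians. Their main theorem asserts that every layer multiplies the SNR by $1+\eta\tau$, where $\eta$ is the step size and $\tau$ is a threshold applied to the attention weights.

That theorem covers a narrow regime. The noise level must be $O(\sqrt{\log N/p})$, so in high dimension the input is almost clean already. The subspaces must be exactly orthogonal. The thresholding, which the experiments of \cite{wang} do not use, is essential to the proof. This leads to the following question:
\begin{center}\emph{How much noise can an attention-only transformer remove, over how many layers,\\ and can it do so with the ordinary softmax?}\end{center}

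\subsection{Related Works}

\paragraph{Denoising by subspace self-attention.} The closest result is \cite[Theorem 1]{wang}. The recent book \cite[Section 5.3.1]{book} presents it at the same noise level, and we know of no stronger layerwise guarantee for MSSA. We take from \cite{wang} the data model, the SNR metric, and the idea that a thresholded head should act as a multiple of the identity on its own cluster and as zero elsewhere.

\paragraph{Other denoising guarantees for attention.} Smart et al.\ relate one attention layer to Bayesian denoising \cite{smart1} and deep attention to empirical Bayes \cite{smart2}. Li et al.\ \cite{li} analyze the training of a one-layer denoiser for mixtures with distinct means. Gabet et al.\ \cite{gabet} compute softmax attention on Gaussian mixtures in the infinite-prompt limit, where it is a gated combination of affine maps, and construct Bayes denoisers from it. In our problem all components have mean zero and $N$ is finite. Sampling errors must be followed through order $\log N$ layers, nearly down to the scale $N^{-1/2}$.

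\paragraph{Temperature and token dynamics.} Chen et al.\ \cite{chen} show that attention changes from averaging to self-selection when the scores have order $\log N$. We use their scaling, placing signal and noise on opposite sides of the transition. Our depth threshold involves the free energy of the random energy model \cite{derrida}, which Giorlandino and Goldt \cite{gg} connected to attention. Rescaling tokens to offset residual growth, confinement to a convex hull, and attraction to ``leader'' tokens appear in \cite{gesh,alcalde}. Our softmax proof uses a coupling in the style of propagation of chaos \cite{sznitman}, and the covariance form of the attention Jacobian \cite{kim}.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{The exact rate at all depths and large noise.} Theorem \ref{thm:all} proves the SNR identity of \cite{wang} for all layers on one event. It allows unequal dimensions and cluster sizes, non-orthogonal subspaces, and noise up to an order-optimal limit (Proposition \ref{prop:noise}).
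\item \textbf{A linear rate for the ordinary softmax.} Theorem \ref{thm:soft} removes the thresholding, at constant noise and with $p\gtrsim\log N$. The SNR it reaches has the optimal exponent (Proposition \ref{prop:ceiling}).
\item \textbf{The sharp depth of the original layer.} Theorem \ref{thm:depth} treats the layer of \cite{wang} with no modification. It extends the identity to constant noise and locates the depth at which the identity fails.
\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|Y\|_{\max}$ the largest Euclidean norm of a column of $Y$. Throughout, $\kappa:=\sqrt{\log N/p}$.

\section{Technical Approach and Justification}

\subsection{A Model for Token Representations}

\begin{defi}[\cite{wang}]\label{def:model}
Partition $[N]$ into $K\ge2$ nonempty sets $C_1,\dots,C_K$. Let $U_k\in\R^{d\times p_k}$ have orthonormal columns, and let $\delta>0$. The input $Z^{(0)}=[z_1,\dots,z_N]$ is given by
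\[
z_i=U_ka_i+\sum_{m\ne k}U_me_{i,m},\qquad i\in C_k,
\]
where the vectors $a_i\sim\mathcal N(0,I_{p_k})$ and $e_{i,m}\sim\mathcal N(0,\delta^2I_{p_m})$ are all independent.
\end{defi}

Put $P_k=U_kU_k^T$. If $Z_k$ consists of the columns of $Z$ indexed by $C_k$, then
\[
\SNR(Z_k):=\frac{\|P_kZ_k\|_F}{\|(I-P_k)Z_k\|_F}.
\]
The SNR of a single token is defined in the same way. The \emph{standard setting} is the one analyzed in \cite{wang}: $p_k=p$, $|C_k|=N/K$, and $U_k^TU_m=0$ for $k\ne m$. As in that work, the bases are known to the network.

\subsection{Denoising Operator for Token Representations}

We study the weight-tied network
\begin{equation}\label{eq:layer}
Z^{(l+1)}=\frac1\gamma\Big(Z^{(l)}+\eta\sum_{k=1}^KP_kZ^{(l)}\,\varphi\big(\beta_kZ^{(l)T}P_kZ^{(l)}\big)\Big),
\end{equation}
with $\eta,\beta_k,\gamma>0$. The layer of \cite{wang} is the case $\beta_k=\gamma=1$. Since the SNR is scale invariant, dividing by $\gamma$ is equivalent to omitting the division and using inverse temperature $\beta_k\gamma^{-2l}$ at layer $l$.

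The map $\varphi$ acts on columns. It is either the softmax $\sigma$ or the thresholded softmax $\varphi_\tau(x)_j=\tau\,\mathbb I\{\sigma(x)_j>\tau\}$, where $\tau\in(1/2,1)$. Set $\lambda=\log\frac{\tau}{1-\tau}>0$. If $x$ is the score column of token $i$, then $\varphi_\tau(x)_j\ne0$ exactly when
\begin{equation}\label{eq:odds}
x_j-\log\sum_{n\ne j}e^{x_n}>\lambda .
\end{equation}
We call the left side the \emph{log-odds} of $j$, and say that $i$ \emph{selects} $j$ if \eqref{eq:odds} holds. A token can select only the index with the largest score. In head $k$, tokens in $C_k$ are called \emph{own} and the others \emph{foreign}.

\section{Main Results}

\subsection{Denoising at All Depths}

Let $\Sigma_k=P_k+\delta^2\sum_{m\ne k}P_m$ be the covariance of cluster $k$, and let $\Lambda=\max_k\|\Sigma_k\|$. Define
\[
s_m=\tr(P_m\Sigma_m),\qquad r_m=\max_{k\ne m}\max\big\{\tr(P_m\Sigma_k),\ \tr(P_mP_k\Sigma_kP_k)\big\}.
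\]
Thus $s_m$ is the mean energy of an own token in head $m$, and $r_m$ bounds that of a foreign token before and after denoising.

\begin{thm}\label{thm:all}
Let $Z^{(0)}$ follow Definition \ref{def:model}, and suppose that
\begin{equation}\label{eq:gap}
s_m-r_m\ge21\Lambda\sqrt{p_m\log N}\qquad\text{for all }m\in[K].
\end{equation}
For any $\eta>0$ and $\tau\in(1/2,1)$, run \eqref{eq:layer} with $\varphi=\varphi_\tau$, $\gamma=1+\eta\tau$ and $\beta_m=2(\lambda+\log(N-1))/(s_m+r_m)$. With probability at least $1-8KN^{-2}$, for all $l\ge0$, $k\in[K]$ and $i\in C_k$,
\begin{equation}\label{eq:traj}
z_i^{(l)}=P_kz_i+(1+\eta\tau)^{-l}(I-P_k)z_i .
\end{equation}
In particular, for all $l\ge0$,
\begin{equation}\label{eq:rate}
\SNR(Z_k^{(l+1)})=(1+\eta\tau)\,\SNR(Z_k^{(l)})\qquad\text{for all }k\in[K].
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:all}. We spell out condition \eqref{eq:gap} in two cases.
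\begin{itemize}[leftmargin=*]
\item \textbf{Orthogonal subspaces.} In the standard setting with $\delta\le1$, it reads
\[
\delta^2\le1-21\sqrt{\log N/p},
\]
in place of $\delta^2\lesssim\log N/p$. Every token converges to its clean signal $U_ka_i$.
\item \textbf{Overlapping subspaces.} Suppose that $p_k=p$, $\delta\le1$, and $\|U_m^TU_k\|_F^2\le\alpha p$ for $m\ne k$. We have $\Sigma_m-\Sigma_k=(1-\delta^2)(P_m-P_k)$, $s_m\ge p$, and $\tr(P_mP_k\Sigma_kP_k)\le\Lambda\alpha p$. Hence it suffices that
\[
\min\{(1-\delta^2)(1-\alpha),\ 1-\Lambda\alpha\}\ge21\Lambda\kappa,
\]
where $\Lambda\le1+(K-1)\delta^2$. For $K=2$, the bound $\tr((P_1P_2)^2)\le p$ gives $r_m=\tr(P_m\Sigma_k)$, so $(1-\delta^2)(1-\alpha)\ge42\kappa$ suffices. The two subspaces may therefore share any fixed fraction, less than one, of their dimensions.
\end{itemize}

The distance of $\delta$ from $1$ has the best possible order if every token is to be denoised.

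\begin{prop}\label{prop:noise}
In the standard setting, let $p\ge\log N$ and $1-\kappa/4\le\delta\le1$, and draw the balanced partition uniformly at random. For any map applied to $Z^{(0)}$, which may depend on $\delta$ and the bases, the probability that every output token has SNR greater than $1$ is at most $\exp(-N^{3/4}/(4K))$.
\end{prop}

\subsection{Denoising with the Ordinary Softmax}

\begin{thm}\label{thm:soft}
Fix $K\ge2$, $\eta>0$, $\delta_0\in(0,1)$, $b\in(1,\delta_0^{-2})$ and $\eps\in(0,1/2)$. There are $C,N_0,c_0>0$, depending only on these, for which the following holds. In the standard setting, let $N\ge N_0$, $p\ge C\log N$ and $\delta\le\delta_0$. Run \eqref{eq:layer} with $\varphi=\sigma$, $\gamma=1+\eta$ and $\beta_k=b\log N/p$. Let $L$ be the least nonnegative integer with $(1+\eta)^L>\delta N^{1/2-\eps}$. With probability at least $1-1/N$, for all $k\in[K]$ and $0\le l<L$,
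\begin{equation}\label{eq:soft}
(1+\eta)^{1-\eps}\le\frac{\SNR(Z_k^{(l+1)})}{\SNR(Z_k^{(l)})}\le(1+\eta)^{1+\eps}.
\end{equation}
On the same event, $\SNR(Z_k^{(L)})\ge N^{1/2-2\eps}$ and $\|P_kz_i^{(l)}-U_ka_i\|\le N^{-c_0}\|a_i\|$ for all $k$, $i\in C_k$ and $l\le L$.
\end{thm}

\begin{prop}\label{prop:ceiling}
In the standard setting, let $p\ge16N$, $\delta\le1$ and $\varphi=\sigma$. With probability at least $1-2Ke^{-N/2}$,
\[
\SNR(Z_k^{(l)})\le\frac{3\sqrt N}{\delta\sqrt{K-1}}\qquad\text{for all $k$ and $l$}.
\]
This holds simultaneously for all positive $\eta,\beta_k,\gamma$, even if they depend on the layer and on the data.
\end{prop}

Both results are proved in Appendix \ref{app:soft}.
\begin{itemize}[leftmargin=*]
\item \textbf{What thresholding contributes.} A linear rate does not require thresholding. For fixed $\delta$ and $p\ge16N$, however, the softmax cannot pass an SNR of order $\sqrt N$, whereas the thresholded network has no ceiling.
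\item \textbf{The main difficulty.} Without thresholding, all tokens are dependent after one layer. The crude Lipschitz bound for a layer has order $\log N$, which is too large to iterate $\log N$ times. We compare the tokens with a reference process in which only their lengths change. The crude bound is then needed for only $O(\log\log N)$ layers. After that, the Lipschitz constant near the reference is close to one.
\end{itemize}

\subsection{The Sharp Depth of the Original Layer}

Now take $\beta_k=\gamma=1$ and $\varphi=\varphi_\tau$, exactly as in \cite{wang}. Define
\[
v_l=(1+\eta\tau)^l\,\frac{\delta}{\kappa},\qquad \mu=\frac{\lambda}{\log N},\qquad
v_*=\begin{cases}2-\sqrt{2-2\mu},&\mu\le2\sqrt2-2,\\ \mu/(2-\sqrt2),&\mu>2\sqrt2-2.\end{cases}
\]

\begin{thm}\label{thm:depth}
Fix $K\ge2$, $\eta>0$ and $\eps\in(0,1)$. In the standard setting, let $N\to\infty$ with $p/\log N\to\infty$. Let $\delta\le1$ and $\tau$ depend on $N$, subject to
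\[
\lambda\le(1-\eps)p,\qquad \delta^2p\le(1-\eps)(\lambda+\log N).
\]
The following hold with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item Identity \eqref{eq:rate} holds for every $l\ge0$ with $v_l\le(1-\eps)v_*$.
\item If $L$ is the least index with $v_L\ge(1+\eps)v_*$, then \eqref{eq:rate} fails for some $l\le L$.
\item If also $\delta\le\kappa/2$, then $\limsup_{l\to\infty}\SNR(Z_k^{(l)})\le\sqrt N$ for some $k$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:depth}.
\begin{itemize}[leftmargin=*]
\item \textbf{Constant noise with no change to the layer.} Fix $\delta<1$ and choose $\tau$ so that $\lambda=(1+\delta^2)p/2$. By (i), the exact rate holds until the SNR has grown by a factor of order $\sqrt{p/\log N}$.
\item \textbf{A correction to \cite[Theorem 1]{wang}.} Take $\tau=3/4$, $p=\lceil\log^2N\rceil$ and $\delta=c\kappa$, for any fixed $c\in(0,1/8]$. Then $v_*\to2-\sqrt2$, so \eqref{eq:rate} fails at some bounded $l\ge1$ with probability tending to one. This contradicts the statement in \cite{wang}. Lemma 2(iv) of that paper is proved for the unamplified signal, but its Lemma 3 applies it at every amplification $\theta\ge1$. By (iii), no weaker linear rate holds at all depths either. The normalization in Theorem \ref{thm:all} removes this obstruction.
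\end{itemize}

\section{Conclusion}

With a suitable temperature and normalization, subspace self-attention denoises at a linear rate even when the noise in each subspace is nearly as strong as the signal. The thresholded network does so at every depth, and the softmax network does so up to an SNR of nearly $\sqrt N$. Our results assume known bases. We have proved the softmax guarantee only for orthogonal subspaces, and its matching ceiling only for $p\ge16N$. Removing these restrictions remains open.

\appendix

\section{Preliminary Results}

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\alph*)]
\item Let $x,x'\in\R^p$ be independent centered Gaussian vectors whose covariances have norm at most $\Lambda$. Suppose that $p\ge64\log N$, and put $D=5\Lambda\sqrt{p\log N}$. Then
\[
\Prob\big(\big|\|x\|^2-\E\|x\|^2\big|>D\big)\le2N^{-4},\qquad \Prob(|\ip x{x'}|>D)\le4N^{-4}.
\]
\item Let $G\in\R^{p\times N}$ have independent standard normal entries. With probability at least $1-2e^{-N/2}$, all unit vectors $w$ satisfy $\sqrt p-2\sqrt N\le\|Gw\|\le\sqrt p+2\sqrt N$.
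\item For $q\ge2$ and at most $N$ independent random vectors $V_j$ in a Euclidean space,
\[
\E\Big\|\sum_j(V_j-\E V_j)\Big\|^q\le C_qN^{q/2}\max_j\E\|V_j\|^q,
\]
where $C_q$ depends only on $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Lemma 1]{lm}, $|\|x\|^2-\E\|x\|^2|\le2\Lambda(\sqrt{pt}+t)$ with probability at least $1-2e^{-t}$. Take $t=4\log N$. For the inner product, apply this to $x+x'$ and $x-x'$, which have the same covariance, of norm at most $2\Lambda$, and polarize. Part (b) follows from \cite[Theorem II.13]{ds}. Part (c) is the Marcinkiewicz--Zygmund bound, which follows from symmetrization and the Kahane--Khintchine inequality \cite[Lemma 6.3 and Theorem 4.7]{lt}.
\end{proof}

In the standard setting the heads decouple. For a fixed head $k$, the matrix $X^{(l)}=U_k^TZ^{(l)}$ satisfies
\begin{equation}\label{eq:head}
X^{(l+1)}=\gamma^{-1}X^{(l)}\big(I+\eta\,\varphi(\beta_kX^{(l)T}X^{(l)})\big).
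\end{equation}
Its initial columns are $x_i^{(0)}=g_i$ for own tokens and $x_i^{(0)}=\delta g_i$ for foreign tokens, where $G=[g_1,\dots,g_N]$ is standard Gaussian. Put $u_i=g_i/\|g_i\|$. All tokens stay in the sum of the subspaces. The squared numerator of $\SNR(Z_k^{(l)})$ is therefore the sum of $\|x_i^{(l)}\|^2$ over $i\in C_k$ in head $k$. The squared denominator is the corresponding sum over all other heads.

If $p\ge64\log N$, Lemma \ref{lem:facts}(a) shows that, with probability at least $1-2KN^{-2}$, every head satisfies
\begin{equation}\label{eq:event}
\big|\|g_i\|^2-p\big|\le5\kappa p,\qquad|\ip{g_i}{g_j}|\le5\kappa p\qquad\text{for all }i\ne j.
\end{equation}

\section{Proofs of Theorem \ref{thm:all} and Proposition \ref{prop:noise}}\label{app:all}

\begin{proof}[Proof of Theorem \ref{thm:all}]
For $i\in C_k$ and $t\in[0,1]$, put $z_i(t)=(1-t)P_kz_i+tz_i$. Fix a head $m$, and write $x_i(t)=U_m^Tz_i(t)$ and $D=5\Lambda\sqrt{p_m\log N}$. Since $s_m\le\Lambda p_m$, condition \eqref{eq:gap} implies $p_m\ge441\log N$.

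The vectors $x_i(0)$ and $x_i(1)$ have covariance of norm at most $\Lambda$, and they coincide when $i\in C_m$. Apply Lemma \ref{lem:facts}(a) to these $2N$ vectors and to the $2N(N-1)$ inner products between vectors of different tokens. Outside an event of probability $8N^{-2}$, we obtain for $t\in\{0,1\}$
\begin{equation}\label{eq:unif}
\begin{gathered}
\|x_i(t)\|^2\ge s_m-D\quad(i\in C_m),\qquad \|x_i(t)\|^2\le r_m+D\quad(i\notin C_m),\\
|\ip{x_i(t)}{x_j(t)}|\le D\quad(i\ne j).
\end{gathered}
\end{equation}
These bounds extend to all $t\in[0,1]$. Indeed, the first quantity is constant in $t$, and the second is convex. The inner product in the third is a convex combination of four endpoint inner products, each bounded by $D$ in absolute value. We take a union bound over the heads.

Put $h=(s_m+r_m)/2$, so that $\beta_mh=\lambda+\log(N-1)$. By \eqref{eq:gap}, $s_m-h=h-r_m>2D$, and in particular $h>2D$. On the input $[z_1(t),\dots,z_N(t)]$, the bounds \eqref{eq:unif} give the following.
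\begin{itemize}[leftmargin=*]
\item For an own token $i$, the log-odds of $i$ is at least $\beta_m(s_m-2D)-\log(N-1)>\lambda$.
\item For a foreign token $i$, the log-odds of $i$ is at most $\beta_m(r_m+2D)-\log(N-1)<\lambda$.
\item For a foreign token $i$, all scores are at least $-\beta_mD$. So the log-odds of any $j\ne i$ is at most $2\beta_mD-\log(N-1)<\lambda$.
\end{itemize}
Thus own tokens select themselves and foreign tokens select nothing. For $i\in C_k$, the layer sends $z_i(t)$ to
\[
\gamma^{-1}\big(z_i(t)+\eta\tau P_kz_i\big)=z_i(t/\gamma).
\]
Induction from $t=1$ proves \eqref{eq:traj}, and \eqref{eq:rate} follows. The denominators are nonzero almost surely, because no subspace contains another: an inclusion of subspace $m$ in subspace $k$ would give $\tr(P_m\Sigma_k)=s_m$, contrary to \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
A vector has SNR greater than $1$ for at most one of the orthogonal subspaces. A successful map therefore recovers the partition.

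Reveal $C_3,\dots,C_K$ and the unordered pairs of a uniformly random matching between $C_1$ and $C_2$. This leaves $N/K$ independent tests, each between two equally likely labelings of a pair. The two densities $f_0,f_1$ in a test differ in $4p$ independent coordinates, where the variances $1$ and $\delta^2$ are exchanged. By Cauchy--Schwarz, the Bayes error of a test is
\[
\frac12\int\min(f_0,f_1)\ge\frac14\Big(\int\sqrt{f_0f_1}\Big)^2=\frac14\Big(\frac{2\delta}{1+\delta^2}\Big)^{4p}\ge\frac14e^{-4p(1-\delta)^2}\ge\frac14N^{-1/4},
\]
where we used $\delta\ge1/2$. All tests are answered correctly with probability at most $(1-N^{-1/4}/4)^{N/K}\le\exp(-N^{3/4}/(4K))$.
\end{proof}

\section{Proofs of Theorem \ref{thm:soft} and Proposition \ref{prop:ceiling}}\label{app:soft}

We have $\kappa\le\kappa_0:=C^{-1/2}$. We choose first $\kappa_0$ small and then $N_0$ large, depending only on the fixed parameters. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $p$, $\delta$, the tokens and the layers. Note that $L=O(\log N)$. Put
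\[
B=b\log N,\qquad c=\tfrac13\min\{1-b\delta_0^2,\ \sqrt b-1\}>0.
\]
Fix a head and set $Y^{(l)}=X^{(l)}/\sqrt p$. Then \eqref{eq:head} becomes
\begin{equation}\label{eq:Y}
y_i^{(l+1)}=\frac{y_i^{(l)}+\eta F_i(Y^{(l)})}{1+\eta},\qquad F_i(Y)=\frac{\sum_je^{B\ip{y_i}{y_j}}y_j}{\sum_je^{B\ip{y_i}{y_j}}}.
\end{equation}

\subsection{The Reference Process}

For $u$ uniform on the unit sphere of $\R^p$ and a fixed unit vector $u'$, let
\[
M(t)=\E e^{t\ip u{u'}}=1+\sum_{n\ge1}\frac{t^{2n}}{2^nn!\,p(p+2)\cdots(p+2n-2)}.
\]
Rotation invariance gives $\E[ue^{t\ip u{u'}}]=M'(t)u'$. Comparing coefficients gives, for $t\ge0$,
\begin{equation}\label{eq:M}
1\le M(t)\le e^{t^2/(2p)},\qquad 0\le M'(t)\le(t/p)M(t).
\end{equation}
For a vector $R$ of $N$ positive radii, define
\[
D_i(R)=e^{BR_i^2}+\sum_{j\ne i}M(BR_iR_j),\qquad
f_i(R)=\frac{R_ie^{BR_i^2}+\sum_{j\ne i}R_jM'(BR_iR_j)}{D_i(R)}.
\]
Note that $D_i(R)\ge N$. The reference process $\hat Y^{(l)}$ is given by
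\[
R_i^{(0)}=\|y_i^{(0)}\|,\qquad R_i^{(l+1)}=\frac{R_i^{(l)}+\eta f_i(R^{(l)})}{1+\eta},\qquad \hat y_i^{(l)}=R_i^{(l)}u_i .
\]
The radii depend only on the norms $\|g_j\|$, so they are independent of the directions $u_j$.

\begin{lemma}\label{lem:radii}
Assume the norm bounds in \eqref{eq:event}. The radii are positive, nonincreasing in $l$, and at most $2$. For $l\le L$,
\begin{align*}
&R_i^{(l)}\ge(1-LN^{-c})R_i^{(0)}\ge b^{-1/4}&&\text{for own }i,\\
&(1+\eta)^{-1}\le R_i^{(l+1)}/R_i^{(l)}\le(1+\eta)^{-1+\eps/2}&&\text{for foreign }i.
\end{align*}
\end{lemma}
\begin{proof}
Suppose that all radii lie in $(0,2]$, as they do initially, and put $\omega_i=e^{BR_i^2}/D_i$. By \eqref{eq:M}, $R_jM'(BR_iR_j)\le4b\kappa^2R_iM(BR_iR_j)$. Hence, for $4b\kappa_0^2\le1$,
\[
\omega_i\le f_i/R_i\le\omega_i+4b\kappa^2(1-\omega_i)\le1 .
\]
The first assertion follows by induction.

For foreign $i$, we have $\omega_i\le N^{b\delta_0^2(1+5\kappa)-1}\le N^{-c}$. The ratio of consecutive radii thus lies between $1/(1+\eta)$ and $(1+\eta N^{-c}+4\eta b\kappa_0^2)/(1+\eta)$, which gives the stated bounds.

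For own $i$, as long as $R_i\ge b^{-1/4}$, \eqref{eq:M} gives
\[
1-\omega_i\le NM(4B)e^{-BR_i^2}\le N^{1+8b^2\kappa^2-\sqrt b}\le N^{-c}.
\]
The next radius is then at least $(1-N^{-c})R_i$. Since $(1-LN^{-c})\sqrt{1-5\kappa_0}\ge b^{-1/4}$, induction completes the proof.
\end{proof}

\subsection{Sampling Error and Stability}

\begin{lemma}\label{lem:sample}
Condition on any norms $\|g_j\|$ satisfying \eqref{eq:event}. With probability $1-O(N^{-3}\log N)$, for all $i$ and $l<L$,
\[
\|F_i(\hat Y^{(l)})-f_i(R^{(l)})u_i\|\le4N^{-1/2+\eps/4}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and $l$, and condition also on $u_i$. For $j\ne i$, the vectors
\[
V_j=e^{BR_iR_j\ip{u_i}{u_j}}\,(1,\,R_ju_j)\in\R^{1+p}
\]
are independent, with means $(M(BR_iR_j),\,R_jM'(BR_iR_j)u_i)$. Let $q=20/\eps$. For small $\kappa_0$,
\[
\E\|V_j\|^q\le3^qM(4qB)\le3^qN^{8q^2b^2\kappa^2}\le3^qN .
\]
Write $(\Delta_0,\Delta_1)=\sum_{j\ne i}(V_j-\E V_j)$. By Lemma \ref{lem:facts}(c) and Markov's inequality, this vector has norm at most $N^{1/2+\eps/4}$, except with probability $O(N^{1-q\eps/4})=O(N^{-4})$. Moreover,
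\[
F_i(\hat Y^{(l)})-f_iu_i=\frac{\Delta_1-\Delta_0f_iu_i}{D_i+\Delta_0}.
\]
The bound follows from $D_i\ge N$ and $0\le f_i\le2$. We finish with a union bound over $i$ and $l$.
\end{proof}

Let $l_0=\lceil4\log\log N/\log(1+\eta)\rceil$. Put $A_l=1+18B$ for $l<l_0$, and $A_l=1+17b\kappa_0^2$ for $l\ge l_0$.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:event} and $\|G\|\le\sqrt p+2\sqrt N$. If $l<L$ and $\|Y-\hat Y^{(l)}\|_{\max}\le N^{-1/4}$, then for all $i$,
\[
\|F_i(Y)-F_i(\hat Y^{(l)})\|\le A_l\|Y-\hat Y^{(l)}\|_{\max}.
\]
\end{lemma}
\begin{proof}
The set of such $Y$ is convex, so it suffices to bound the derivative on it. There, $\|Y\|_{\max}\le3$. Let $w_j$ be the softmax weights in $F_i=F_i(Y)$, and let $\Gamma=\sum_jw_j(y_j-F_i)(y_j-F_i)^T$. The derivative of $F_i$ in the direction $H=[h_1,\dots,h_N]$ is
\[
\sum_jw_jh_j+B\Gamma h_i+B\sum_jw_j\ip{y_i}{h_j}(y_j-F_i).
\]
Pair the last sum with a unit vector and apply Cauchy--Schwarz. For $\|H\|_{\max}\le1$, the derivative then has norm at most
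\begin{equation}\label{eq:lip}
1+B\|\Gamma\|+B\|y_i\|\,\|\Gamma\|^{1/2}.
\end{equation}
Since $\|\Gamma\|\le9$, this is at most $1+18B$. It remains to treat $l\ge l_0$.

\paragraph{Case 1: $i$ is an own token.} Since $R_j^{(l)}\le\|g_j\|/\sqrt p$ for all $j$, we have $|\ip{\hat y_i}{\hat y_j}|\le5\kappa$ for $j\ne i$. Lemma \ref{lem:radii} then gives $\|y_i\|^2-\ip{y_i}{y_j}\ge b^{-1/2}-5\kappa-10N^{-1/4}$. Therefore
\[
1-w_i\le N^{1-\sqrt b+5b\kappa+o(1)}\le N^{-c},\qquad \|\Gamma\|\le\sum_jw_j\|y_j-y_i\|^2\le36N^{-c}.
\]
So \eqref{eq:lip} is $1+o(1)$.

\paragraph{Case 2: $i$ is a foreign token.} Lemma \ref{lem:radii} gives $R_i^{(l)}\le2(1+\eta)^{-l_0/2}$, and hence $\|y_i\|\le3/\log^2N$. The last term of \eqref{eq:lip} is then $o(1)$. All scores $B\ip{y_i}{y_j}$ are also $o(1)$, so $w_j\le2/N$ for all $j$.

The matrix $\hat Y^{(l)}$ is $G/\sqrt p$ times a diagonal matrix with entries in $[0,1]$. Thus $\|Y\|\le1+2\sqrt{N/p}+N^{1/4}$, and
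\[
\|\Gamma\|\le\Big\|\sum_jw_jy_jy_j^T\Big\|\le\frac2N\|Y\|^2\le\frac{16}p+\frac{16}{\sqrt N}.
\]
So \eqref{eq:lip} is at most $1+16b\kappa^2+o(1)\le A_l$.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
With probability at least $1-1/N$, the bounds \eqref{eq:event} and the conclusions of Lemmas \ref{lem:facts}(b) and \ref{lem:sample} hold in every head. We work on this event.

Let $d_l=\|Y^{(l)}-\hat Y^{(l)}\|_{\max}$, so $d_0=0$. If $l<L$ and $d_l\le N^{-1/4}$, then \eqref{eq:Y} and Lemmas \ref{lem:sample} and \ref{lem:stable} give
\[
d_{l+1}\le A_ld_l+4N^{-1/2+\eps/4}.
\]
For small $\kappa_0$ and large $N$,
\[
\prod_{l<L}A_l\le\exp\big(O((\log\log N)^2)+17b\kappa_0^2L\big)\le N^{\eps/8}.
\]
By induction, for all $l\le L$,
\[
d_l\le4LN^{-1/2+3\eps/8}\le N^{-1/2+\eps/2}\le N^{-1/4}.
\]

For own $i$, Lemma \ref{lem:radii} now gives $\|y_i^{(l)}-y_i^{(0)}\|\le LN^{-c}R_i^{(0)}+d_l$. This is at most $N^{-c_0}\|y_i^{(0)}\|$ with $c_0=\min\{c/2,1/8\}$, which proves the assertion about the signal.

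Suppose that $L\ge1$, so that $(1+\eta)^{L-1}\le\delta N^{1/2-\eps}$. For foreign $i$ and $l\le L$,
\[
R_i^{(l)}\ge\frac\delta2(1+\eta)^{-L}\ge\frac{N^{-1/2+\eps}}{2(1+\eta)}.
\]
Hence $\|y_i^{(l)}\|=(1+O(N^{-\eps/2}))R_i^{(l)}$. Each layer therefore multiplies the numerator of the SNR by $1+o(1)$. By Lemma \ref{lem:radii}, it multiplies the denominator by a factor between $(1-o(1))(1+\eta)^{-1}$ and $(1+o(1))(1+\eta)^{-1+\eps/2}$. This proves \eqref{eq:soft}.

Finally, \eqref{eq:event} gives $\SNR(Z_k^{(0)})\ge1/(2\delta\sqrt K)$. Whether or not $L=0$, we conclude that
\[
\SNR(Z_k^{(L)})\ge\frac{(\delta N^{1/2-\eps})^{1-\eps}}{2\delta\sqrt K}\ge N^{1/2-2\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ceiling}]
By \eqref{eq:head}, $X^{(l)}=\theta X^{(0)}W$, where $W$ is a product of column-stochastic matrices. The scalar $\theta$ is the product of the factors $(1+\eta)/\gamma$, and is the same in all heads. A probability vector in $\R^N$ has norm between $N^{-1/2}$ and $1$. So each column of $X^{(l)}$ equals $\theta Gw$ for some $w$ with $\delta/\sqrt N\le\|w\|\le1$. By Lemma \ref{lem:facts}(b), its norm lies between $\theta\delta\sqrt p/(2\sqrt N)$ and $3\theta\sqrt p/2$. Use the upper bound in head $k$ and the lower bound in the other $K-1$ heads.
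\end{proof}

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}

Put $\zeta=\eps/100$ and $\theta_l=(1+\eta\tau)^l$. Define
\[
\psi(v)=\begin{cases}1+v^2/2,&0\le v\le\sqrt2,\\ \sqrt2\,v,&v>\sqrt2,\end{cases}\qquad\Phi(v)=2v-\psi(v).
\]
Direct calculation gives
\begin{equation}\label{eq:Phi}
\Phi(v_*)=\mu,\qquad\Phi'\ge2-\sqrt2>\tfrac12,\qquad v_*>\tfrac12,\qquad1+\Phi\le\psi.
\end{equation}

Fix a head $k$, and abbreviate $e_i=e_{i,k}=\delta g_i$ for foreign $i$. Given $g_i$, the variables $\xi_{ij}=\ip{u_i}{g_j}$, $j\ne i$, are independent standard normals. Let $\rho_0=\min\{v_*,\sqrt2\}$ and $\rho=\rho_0-\zeta$. With probability tending to one, \eqref{eq:event} holds and, in every head and for every foreign $i$,
\begin{gather}
\max_{j\ne i}\xi_{ij}\le(2+\zeta)\sqrt{\log N},\label{eq:max}\\
\#\{j\in C_k:\xi_{ij}\ge x\sqrt{\log N}\}\ge1+N^{1-x^2/2-\zeta}\qquad\text{for }x\in\{0,1,\rho\}.\label{eq:count}
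\end{gather}
The first statement is a union bound. Each count in the second is binomial with mean $N^{1-x^2/2-o(1)}$, where $1-x^2/2\ge\zeta$. By Chernoff's inequality, it falls below half its mean with probability at most $\exp(-N^{\zeta-o(1)})$.

The \emph{ideal state} at layer $l$ has $x_j=\theta_la_j$ for own tokens and $x_i=e_i$ for foreign tokens. Put $\Delta=(1-10\kappa)p$, which exceeds $\lambda+\log N$ for large $N$. In an ideal state, \eqref{eq:event} shows that the self-score of an own token exceeds its other scores by at least $\Delta$. So own tokens select themselves. Consequently, the state stays ideal, and \eqref{eq:rate} holds, until a foreign token first makes a selection in some head.

In the ideal state at layer $l$, put $v=\theta_l\|e_i\|/\sqrt{\log N}$ for a foreign token $i$. On \eqref{eq:event}, $v=(1+o(1))v_l$ uniformly. The score that $i$ gives to $j\ne i$ is $v\sqrt{\log N}\,\xi_{ij}$ if $j$ is own, and $\delta/\theta_l\le1$ times this expression if $j$ is foreign. Its self-score satisfies
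\begin{equation}\label{eq:self}
\|e_i\|^2\le(1-\eps/2)(\lambda+\log N).
\end{equation}

\begin{proof}[Proof of (i)]
Suppose that $v_l\le(1-\eps)v_*$, so that $v\le(1-\eps/2)v_*$. By \eqref{eq:count} with $x=0$ and \eqref{eq:self}, the log-odds of $i$ itself is at most $\|e_i\|^2-(1-\zeta)\log N<\lambda$.

For $j\ne i$, use \eqref{eq:max}, and \eqref{eq:count} with $x=\rho$. The log-odds of $j$, divided by $\log N$, is at most
\[
(2+\zeta-\rho)v-1+\rho^2/2+\zeta .
\]
Since $(2-\rho_0)v_*-1+\rho_0^2/2=\mu$, this is at most
\[
\mu-\tfrac12(v_*-v)+2\zeta v_*+\zeta\le\mu-(\eps/4-4\zeta)v_*<\mu .
\]
Thus no foreign token selects anything, and (i) follows by induction on $l$.
\end{proof}

\begin{proof}[Proof of (ii)]
We first show that some foreign token makes a selection in the ideal state at layer $L$. For foreign $i$ and own $j$, let $\mathcal A_{ij}=\{\ip{u_i}{u_j}\ge(2-\zeta)\kappa\}$. By rotation invariance, these events are pairwise independent and have a common probability $q$. If $g$ is standard Gaussian in $\R^p$ with first coordinate $g^{(1)}$, then
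\[
q\ge\Prob\big(g^{(1)}\ge(2-\zeta/2)\sqrt{\log N}\big)-\Prob\big(\|g\|>(1+\zeta/4)\sqrt p\big)\ge N^{-(2-\zeta/2)^2/2-o(1)}.
\]
Here the subtracted term is $e^{-\Omega(p)}$, which is negligible because $p/\log N\to\infty$. Thus $N^2q\to\infty$. By Chebyshev's inequality, $\Omega(N^2q)$ of the events $\mathcal A_{ij}$ occur, with probability tending to one.

Let $S_{ij}=\sum_{n\ne i,j}e^{\ip{x_i}{x_n}}$ and $\mathcal B_{ij}=\{S_{ij}>N^{\psi(v)+\zeta(1+v)}\}$. Condition on $g_i$, and put $\nu=\min\{1,\sqrt2/v\}$. Subadditivity of $t\mapsto t^\nu$ gives
\[
\E[S_{ij}^\nu\mid g_i]\le N^{1+\nu^2v^2/2}=N^{\nu\psi(v)}.
\]
Since $\nu(1+v)\ge1$, Markov's inequality yields $\Prob(\mathcal B_{ij}\mid g_i)\le N^{-\zeta}$. Given $g_i$, the events $\mathcal A_{ij}$ and $\mathcal B_{ij}$ are independent. The expected number of pairs for which both occur is therefore at most $N^{2-\zeta}q$. By Markov's inequality again, with probability tending to one some pair satisfies $\mathcal A_{ij}$ but not $\mathcal B_{ij}$.

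For this pair, \eqref{eq:event} shows that $v\ge(1+\eps/2)v_*$ and that the score of $j$ is at least $(2-2\zeta)v\log N$. By \eqref{eq:self} and \eqref{eq:Phi}, the self-score is at most $(1+\mu)\log N\le\psi(v)\log N$. The log-odds of $j$, divided by $\log N$, is therefore at least
\[
\Phi(v)-3\zeta v-\zeta-\frac{\log2}{\log N}\ge\mu+\frac{v-v_*}2-6\zeta v\ge\mu+(\eps/6-6\zeta)v>\mu .
\]
So $i$ selects $j$ in the ideal state at layer $L$.

In the actual network, the first foreign selection thus occurs at some layer $l\le L$. The state there is ideal, so every SNR numerator is multiplied by $1+\eta\tau$. If a foreign $i$ selects $j$, then $\ip{x_i}{x_j}\ge\|x_i\|^2>0$, and the norm of $x_i$ strictly increases. Foreign tokens that select nothing are unchanged. Hence some SNR denominator strictly increases, and \eqref{eq:rate} fails.
\end{proof}

\begin{proof}[Proof of (iii)]
In each head, let $\mathcal X=\{0,x_1^{(0)},\dots,x_N^{(0)}\}$. By \eqref{eq:event}, $\ip{a_j}{a_j-x}\ge\Delta$ for own $j$ and $x\in\mathcal X\setminus\{a_j\}$.

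For foreign $i$, \eqref{eq:count} with $x=1$ gives an own $j$ with $\ip{e_i}{a_j}\ge\|e_i\|\sqrt{\log N}$. Since $\delta\le\kappa/2$, \eqref{eq:event} and \eqref{eq:max} show that this exceeds $\ip{e_i}{e_n}$ for all foreign $n$, including $n=i$. Ties have probability zero. So $\ip{e_i}{\cdot}$ has a unique maximizer on $\mathcal X$, and it equals $a_{\pi(i)}$ for an own index $\pi(i)$.

We claim that at every layer
\[
x_j^{(l)}=\theta_la_j\quad(j\text{ own}),\qquad x_i^{(l)}=e_i+t_i^{(l)}a_{\pi(i)}\ \text{ with }\ 0\le t_i^{(l)}\le\theta_l-1\quad(i\text{ foreign}).
\]
This holds for $l=0$. If it holds at layer $l$, then each $x_n^{(l)}$ is a nonnegative combination of points of $\mathcal X$, with total weight $\theta_l$ and weight at least $1$ on $x_n^{(0)}$. Hence
\[
\ip{a_j}{x_j^{(l)}-x_n^{(l)}}\ge\Delta\quad(n\ne j),\qquad\ip{e_i}{x_{\pi(i)}^{(l)}-x_n^{(l)}}>0\quad(n\ne\pi(i)).
\]
So own tokens select themselves. A foreign token $i$ can select only $\pi(i)$, and it does so whenever $t_i^{(l)}\ge1$. A selection increases $t_i$ by $\eta\tau\theta_l=\theta_{l+1}-\theta_l$. This proves the claim.

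Fix a foreign $i$ and put $j=\pi(i)$. Suppose that $t_n^{(l)}<1$ for all $l$ and all $n$ with $\pi(n)=j$. Then every token other than $j$ stays within bounded distance of a point $tx$ with $x\in\mathcal X\setminus\{a_j\}$ and $0\le t\le\theta_l$. The score that $i$ gives to $j$ therefore exceeds its other scores by an amount tending to infinity with $l$. So $i$ selects $j$ at all late layers and $t_i^{(l)}\to\infty$, a contradiction.

Thus some foreign $n$ reaches $t_n^{(l)}\ge1$. From then on $\theta_l-t_n^{(l)}$ is constant, so $x_n^{(l)}/\theta_l\to a_{\pi(n)}$. Let $C_m$ be the cluster containing $n$. Applying the claim in head $m$ to the numerator, we obtain
\[
\limsup_{l\to\infty}\SNR(Z_m^{(l)})\le\frac{\big(\sum_{i\in C_m}\|a_i\|^2\big)^{1/2}}{\|a_{\pi(n)}\|}=(1+o(1))\sqrt{N/K}\le\sqrt N.\qedhere
\]
\end{proof}

\end{document}
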